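\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\id{\operatorname{Id}}
\def\off{\operatorname{off}}
\def\dev{\operatorname{dev}}
\def\Tr{\operatorname{Tr}}
\def\bA{\bar A}
\def\bB{\bar B}
\def\ones{\mathbf 1}
\def\prob{\mathbb P}
\def\expec{\mathbb E}
\def\simp{\boldsymbol\Delta_{n^2}}
\def\calC{\mathcal C}

\title{A tight relaxation of Graph Matching to the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Araya and Tyagi relaxed the Graph Matching problem to the unit simplex, keeping nonnegativity and dropping all row and column constraints. They proved that the relaxation is exact for two isomorphic Gaussian graphs. Their Frobenius objective loses exactness as soon as two unweighted graphs differ in one edge.

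We show that with the entrywise $\ell_1$ norm in its place, the simplex relaxation stays exact under noise. For correlated Erd\H{o}s--R\'enyi graphs with correlation $1-\sigma^2$ and any average degree $(1+\varepsilon)\log n\le d\le n/2$, we locate the threshold for exactness at $\sigma^2=d^{-1/2}$, up to a power of $\log d$. Below it, the scaled ground truth is the unique minimizer. Above it, every minimizer gives the ground truth vanishing mass. For sparse graphs the gap is a single factor $\log d$. In particular, a linear program recovers the matching, without rounding, down to the connectivity threshold and with a fraction $(\log n)^{-1/2-o(1)}$ of the edges changed. The spectral relaxation GRAMPA is known to succeed on sparse graphs only for $d>(\log n)^{48}$ and $\sigma^2<(\log n)^{-8}$.

The main step is a rigidity theorem: a nonnegative matrix that almost commutes with the centered adjacency matrix of a random graph is close to a multiple of the identity.
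\end{abstract}

\section{Introduction}

In the Graph Matching problem we are given two graphs on the vertex set $[n]$, with adjacency matrices $A$ and $B$. We look for the relabeling of one graph that best agrees with the other, that is, for a permutation matrix $X$ minimizing a norm of $AX-XB$. The problem is NP-hard in the worst case. A standard way around this is to minimize over a convex set and round the result.

\paragraph{Relaxation to the simplex.}
Araya and Tyagi \cite{AT} proposed to minimize $\|AX-XB\|_F^2$ over
\[
\simp:=\{X\in\mathbb R^{n\times n}: X_{ij}\ge0,\ \ones^TX\ones=1\}.
\]
On this set mirror descent has closed-form iterations. Their experiments indicate that nonnegativity alone provides much of the robustness of the relaxation to doubly stochastic matrices. Their recovery guarantees concern Gaussian weights without noise, and they leave open both noisy inputs and Erd\H{o}s--R\'enyi graphs.

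We ask how much noise a relaxation to the simplex can withstand while remaining \emph{tight}, meaning that the scaled ground truth is its unique minimizer. With the Frobenius norm, a single altered edge is too much (Remark \ref{rem:frob}). However, for unweighted graphs and a permutation $X$, the squared Frobenius norm of $AX-XB$ equals its entrywise $\ell_1$ norm. The following linear program is therefore a relaxation of the same combinatorial problem:
\begin{equation}\label{eq:lp}
\min_{X\in\simp}F(X),\qquad F(X):=\|\bA X-X\bB\|_1. \tag{$\mathcal{GM}_1$}
\end{equation}
Here $\bA=A-pJ$ and $\bB=B-pJ$, where $p$ is the edge density and $J$ is the all-ones matrix. The inputs are also centered in the synthetic experiments of \cite{AT}.

\paragraph{Contributions.} Let $d=np$, and let $1-\sigma^2$ be the correlation between the graphs.
\begin{itemize}
\item We show that the threshold for tightness of \eqref{eq:lp} is $\sigma^2=d^{-1/2}$, up to a power of $\log d$, at every density above the connectivity threshold (Theorem \ref{thm:main}). Tightness also holds against an adversary who changes up to $\sqrt d/\operatorname{polylog}d$ edges at every vertex.
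\item We prove a quantitative counterpart, for Erd\H{o}s--R\'enyi graphs, of the uniqueness theorem of \cite{AT}. Its constant is optimal up to a power of $\log d$ (Theorem \ref{thm:rigid}).
\item We deduce a guarantee under noise for entropic mirror descent on \eqref{eq:lp} (Corollary \ref{cor:md}). We also give a convex relaxation that matches almost all vertices of sparse graphs whenever $\sigma=o(1/\log d)$ (Theorem \ref{thm:two}).
\end{itemize}

\subsection{Related work}

\paragraph{Quadratic relaxations.}
Lyzinski et al.\ \cite{Lyz} showed that the Frobenius relaxation to doubly stochastic matrices is not tight under noise. In the Gaussian model, its minimizer is close to the ground truth for $\sigma=o(n^{-1/2}/\log^4n)$ and far from it for $\sigma=n^{-1/2+\Omega(1)}$ \cite{VWM,MVVW}. For the simplex, Massouli\'e et al.\ \cite{MVVW} show that the minimizer puts most of its mass on the ground truth when $\sigma=o(n^{-1/2}/\log^{5.5}n)$.

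GRAMPA \cite{FMWX1,FMWX2} drops nonnegativity and adds a ridge penalty. After rounding, it recovers the matching of sparse Erd\H{o}s--R\'enyi graphs if $d\ge(\log n)^{a}$ and $\sigma^2\le(\log n)^{-b}$, with $a>48$ and $b>8$ \cite[Corollary 2.4]{FMWX2}. In that range of degrees it tolerates more noise than Theorem \ref{thm:main}, but it is not tight. We know of no earlier tightness result under noise for graphs of logarithmic degree.

\paragraph{Linear relaxations.}
The $\ell_1$ objective over doubly stochastic matrices is due to Almohamad and Duffuaa \cite{AD}. Its zeros are the fractional isomorphisms \cite{Tin,RSU}. Fraiman and Nisenzon \cite{FN} analyze it when all but $n^{1-\alpha}$ of the correspondences are revealed. Doubly stochastic matrices commute with $J$, so our positive result applies to this program as well, with no revealed correspondences.

\paragraph{Information-theoretic limits and other algorithms.}
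Exact recovery is impossible for $d\le(1-\varepsilon)\log n$, and the sharp thresholds are known \cite{CK,WXY}. Algorithms based on vertex signatures or subgraph counts achieve exact recovery at logarithmic degree and constant noise \cite{MRT,MWXY}. Our results do not reach constant noise.

\paragraph{Origin of the techniques.}
Certificates that write $J$ as a commutator plus a matrix close to the identity were used for Gaussian matrices in \cite{VWM,MVVW}. For dense graphs we obtain one from the estimates of \cite{FMWX2}. Those estimates lose powers of $\log n$, which we cannot afford when $d\asymp\log n$.

For sparse graphs we build a certificate that may fail on a fraction $d^{-\Omega(1)}$ of the vertex pairs, and we treat these pairs by an expansion argument. The certificate uses the classical link between nonbacktracking walks and Chebyshev polynomials \cite{ABLS}. The use of sphere sizes to tell vertices apart goes back to Bollob\'as \cite{Bol}. The expansion argument and the passage from rigidity to tightness are in the spirit of \cite{BGIKS} and \cite{CT}.

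\subsection{Notation}
We write $\|M\|_1=\sum_{i,j}|M_{ij}|$, $\|M\|_\infty=\max_{i,j}|M_{ij}|$ and $[M,M']=MM'-M'M$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$. The Grothendieck norm $\|M\|_G$ is the supremum of $\sum_{i,j}M_{ij}\langle x_i,y_j\rangle$ over vectors $x_i,y_j$ of Euclidean norm at most one. It satisfies
\[
\max(\|M\ones\|_1,\|M^T\ones\|_1)\le\|M\|_G\le\|M\|_1 .
\]
For an entrywise nonnegative matrix $X\ge0$ and $S\subseteq[n]$, let
\[
\off(X)=\sum_{i\ne j}X_{ij},\qquad \mu_X(S)=\sum_{i\in S}\sum_{j}(X_{ij}+X_{ji}).
\]
Adjacency $i\sim j$, degrees $d_i$ and distances refer to the graph $A$. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on $\varepsilon$, and on $\eta$ where that parameter appears.

\section{Algorithms}

\subsection{Mirror descent and greedy rounding}
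Start from $X^{(0)}=J/n^2$. For $t=0,\dots,N-1$, let $S^{(t)}$ be the entrywise sign of $\bA X^{(t)}-X^{(t)}\bB$, and set
\begin{equation}\label{eq:emd}
X^{(t+1)}_{ij}\propto X^{(t)}_{ij}\exp\Big(-\gamma\big(\bA S^{(t)}-S^{(t)}\bB\big)_{ij}\Big),\qquad \gamma=\frac1{4d}\sqrt{\frac{\log n}{N}},
\end{equation}
normalized to lie in $\simp$. This is the update of \cite{AT} with the residual replaced by its sign. One iteration costs $O(n^2d)$ operations. Let $X_{\rm best}$ be the iterate with the smallest value of $F$.

Greedy rounding repeatedly selects a largest remaining entry and deletes its row and column.

\begin{lemma}\label{lem:greedy}
For any $X\in\simp$ and any permutation matrix $P$, the greedy rounding of $X$ differs from $P$ in at most $4\|nX-P\|_1$ rows.
\end{lemma}
\begin{proof}
Assume $P=\id$. For all but $4\|nX-\id\|_1$ indices $i$, every entry of $nX-\id$ in row $i$ or column $i$ is smaller than $1/2$ in absolute value. For such $i$, the entry $X_{ii}$ exceeds all others in its row and column, so it is selected.
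\end{proof}

\subsection{Generative model}
We use the correlated Erd\H{o}s--R\'enyi model. Let $A\sim G(n,p)$. Given $A$, the entries $B^\circ_{ij}$, $i<j$, of a second graph are independent Bernoulli variables. Their parameter is $1-\sigma^2(1-p)$ if $A_{ij}=1$, and $\sigma^2p$ otherwise. We observe $A$ and $B={X^*}^TB^\circ X^*$, where $X^*$ is an unknown permutation matrix. Thus $B^\circ\sim G(n,p)$ and $\prob(A_{ij}\neq B^\circ_{ij})=2\sigma^2p(1-p)$.

The substitution $X\mapsto X{X^*}^T$ reduces every statement below to the case $X^*=\id$, $B=B^\circ$. We assume this in the proofs. We then write $E=A-B$, and $\Delta_i=\sum_j|E_{ij}|$ for the number of altered edges at $i$.

\section{Theoretical results}

Throughout, $\varepsilon>0$ is fixed and
\[
(1+\varepsilon)\log n\le d=np\le n/2 .
\]
We say that $d$ is in the \emph{sparse range} if $\log d\le(\log n)^{1/3}$, and in the \emph{dense range} otherwise. Set
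\[
\Lambda=\begin{cases}\log d&\text{in the sparse range},\\ (\log n)^{11}&\text{in the dense range}.\end{cases}
\]
In both cases $\Lambda\le(\log d)^{33}$.

\begin{theorem}[Threshold for tightness]\label{thm:main}
There is $c>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma^2\le c/(\Lambda\sqrt d)$, then w.h.p.
\begin{equation}\label{eq:sharp}
F(X)-F(X^*/n)\ge\frac{c\sqrt d}{\Lambda}\,\|X-X^*/n\|_1\qquad\text{for all }X\in\simp .
\end{equation}
In particular, $X^*/n$ is the unique solution of \eqref{eq:lp}.
\item W.h.p.\ over $A$, inequality \eqref{eq:sharp} holds for every graph $B^\circ$ that differs from $A$ in at most $c\sqrt d/\Lambda$ edges at each vertex.
\item If $\sigma^2\ge3/\sqrt d$, then w.h.p.\ $X^*/n$ is not a solution of \eqref{eq:lp}. If $\sigma^2\sqrt d\to\infty$, then w.h.p.\ every solution $\widehat X$ satisfies $\langle\widehat X,X^*\rangle=o(1)$.
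\end{enumerate}
\end{theorem}

The positive parts rest on the following property of a single graph.

\begin{theorem}[Rigidity on the nonnegative cone]\label{thm:rigid}
There is $c>0$ such that, w.h.p., every matrix $X\ge0$ satisfies
\[
\|\bA X-X\bA\|_1\ge\frac{c\sqrt d}{\Lambda}\,\Big\|X-\frac{\|X\|_1}{n}\id\Big\|_1 .
\]
\end{theorem}

The choice $X=J$ shows that the factor $\sqrt d$ cannot be improved. Theorem \ref{thm:rigid} also shows that for $\sigma=0$ the Frobenius relaxation of \cite{AT}, with centered inputs, has a unique solution down to the connectivity threshold.

\begin{corollary}\label{cor:md}
In the setting of Theorem \ref{thm:main}(i), w.h.p.\ the greedy rounding of $X_{\rm best}$ mismatches at most $Cn\Lambda\sqrt{d\log n/N}$ vertices.
\end{corollary}

For $d\asymp\log n$, almost all vertices are thus matched after $(\log n)^{2+o(1)}$ iterations. Polynomially many iterations give exact recovery.

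The proof of Theorem \ref{thm:rigid} also shows that a second norm allows much more noise, if one does not ask for tightness.

\begin{theorem}\label{thm:two}
Let $d$ be in the sparse range and $\sigma=o(1/\log d)$. Define
\[
\|M\|_\star=\frac1d\|M\|_1+\frac{\log d}{\sqrt d}\|M\|_G .
\]
W.h.p., every minimizer $\widehat X$ of $\|AX-XB\|_\star$ over doubly stochastic matrices satisfies $\|\widehat X-X^*\|_1=o(n)$.
\end{theorem}

This is a semidefinite program. For $d=\operatorname{polylog}n$ its noise condition is $\sigma=o(1/\log\log n)$.

\begin{remark}[The Frobenius objective is not tight]\label{rem:frob}
The derivative of $\frac12\|\bA X-X\bB\|_F^2$ at $X=\id$ in the direction $J/n-\id$ equals $\|E\ones\|_2^2/n-\|E\|_F^2$. This is at most $\sum_i\Delta_i(\Delta_i/n-1)$, which is negative whenever $E\ne0$.
\end{remark}

Section \ref{sec:prelim} controls the diagonal and the marginals of $X$. Section \ref{sec:sparse} contains the main argument. The theorems are deduced in Sections \ref{sec:rigid} and \ref{sec:tight}.

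\subsection{The diagonal and the marginals}\label{sec:prelim}

We use the following standard facts, proved in Appendix \ref{app:basic}. From now on we work on the event that they hold.

\begin{lemma}\label{lem:basic}
There is $c_0\in(0,1)$, depending on $\varepsilon$, such that w.h.p.\ the following hold for $A$, and likewise for $B$.
\begin{enumerate}[label=(\alph*)]
\item At least $c_0d|S|$ edges leave each set $S$ with $|S|\le n/2$, and all degrees lie in $[c_0d,3d]$.
\item At most $n/(2d^3)$ degrees exceed $d+\sqrt d\log d$, and $\sum_i|d_i-d|\le(1+o(1))n\sqrt d$.
\item If $d\le n^{1/3}$, any two vertices have at most six common neighbors in the union of $A$ and $B$.
\end{enumerate}
\end{lemma}

By (a), the rows and columns of $\bA$ have $\ell_1$ norm at most $4d$. Hence, for every matrix $M$,
\begin{equation}\label{eq:crude}
\|[\bA,M]\|_1\le8d\|M\|_1,\qquad\|[\bA,M]\|_\infty\le8d\|M\|_\infty .
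\end{equation}
For a diagonal matrix $D$, let $\bar D=\Tr(D)/n$ and $\dev(D)=\|D-\bar D\id\|_1$.

\begin{lemma}\label{lem:diag}
Let $X=D+Y$, where $D$ is diagonal and $Y$ has zero diagonal, and let $R=[\bA,X]$. Then $\dev(D)\le C\|R\|_1/d+C\|Y\|_1$. If $d\le n^{1/3}$, then
\begin{equation}\label{eq:diag}
d\cdot\dev(D)+\|[\bA,Y]\|_1\le C\big(\|R\|_1+\|Y\|_1\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $m$ be a median of the entries $D_{ii}$. Applying Lemma \ref{lem:basic}(a) to their level sets gives
\[
\sum_{\{i,j\}:\,i\sim j}|D_{ii}-D_{jj}|\ge c_0d\sum_i|D_{ii}-m|\ge\frac{c_0d}2\dev(D).
\]
For $i\sim j$ we have $[\bA,D]_{ij}=(1-p)(D_{jj}-D_{ii})$. Summing over ordered pairs and using $p\le1/2$,
\[
\frac{c_0d}{2}\dev(D)\le\|R\|_1+\sum_{(i,j):\,i\sim j}|[\bA,Y]_{ij}| .
\]
The first claim now follows from \eqref{eq:crude}.

If $d\le n^{1/3}$, Lemma \ref{lem:basic}(c) gives $\sum_{i:\,i\sim j}|\bA_{il}|\le6+3dp\le7$ for all $l\ne j$. The last sum in the display is then at most $14\|Y\|_1$, which bounds $d\cdot\dev(D)$. Finally, $\|[\bA,Y]\|_1\le\|R\|_1+8d\cdot\dev(D)$.
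\end{proof}

On the simplex, no constraint stops $X$ from concentrating on a few atypical vertices. The next lemma shows that such concentration forces a large residual. It is our substitute for row and column constraints.

\begin{lemma}\label{lem:marg}
Let $X\ge0$, and let $R$ be either $\bA X-X\bB$ or $[\bA,X]$. Every set $S$ with $|S|\le n/d^3$ satisfies
\[
\mu_X(S)\le\frac Cd\Big(\|R\|_G+(\log d)^2\|X\|_1\Big).
\]
\end{lemma}
\begin{proof}
It suffices to treat $R=\bA X-X\bB$, since the argument also applies with $B=A$. Let $r$ and $q$ be the vectors of row and column sums of $X$, let $d'_j$ be the degrees in $B$, and put $b=\sqrt d\log d$.

Let $S_0$ consist of $S$ and all vertices of degree above $d+b$ in either graph. Let $S_{t+1}$ consist of $S_t$ and its neighbors in either graph. Then $|S_2|\le(7d)^2\cdot2n/d^3$, so $p|S_2|\le98$.

We have $Ar=R\ones+p\|X\|_1\ones+X(d'-d\ones)$. For $t\in\{0,1\}$, sum this identity over $S_{t+1}$. This set contains all neighbors of $S_t$, and $r\ge0$, so
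\[
\sum_{i\in S_t}d_ir_i\le\|R\|_G+98\|X\|_1+b\sum_{i\in S_{t+1}}r_i+\sum_{j\in S_t}(d'_j-d)_+\,q_j .
\]
The same computation with $R^T\ones$ gives
\[
\sum_{j\in S_t}d'_jq_j\le\|R\|_G+98\|X\|_1+b\sum_{j\in S_{t+1}}q_j+\sum_{i\in S_t}(d_i-d)_+\,r_i .
\]
Add the two inequalities. Since $d_i-(d_i-d)_+\ge c_0d$, and likewise for $d_j'$,
\[
c_0d\,\mu_X(S_t)\le2\|R\|_G+196\|X\|_1+b\,\mu_X(S_{t+1}).
\]
Use this for $t=1$ with $\mu_X(S_2)\le2\|X\|_1$, and then for $t=0$. The claim follows because $b^2/d=(\log d)^2$.
\end{proof}

\subsection{Off-diagonal mass in the sparse range}\label{sec:sparse}

\begin{proposition}\label{prop:core}
Fix $\eta\in(0,1)$, and let $d$ be in the sparse range. W.h.p., every $X\ge0$ satisfies, with $R=[\bA,X]$,
\[
\off(X)\le\eta\|X\|_1+\frac{C\log d}{\sqrt d}\|R\|_G+\frac1d\|R\|_1 .
\]
\end{proposition}

We attach to each vertex a signature with $O(\log d)$ coordinates. This is too short to identify the vertex. Still, a certificate will confine $X$ to pairs with similar signatures, and these pairs are so rare that $AX$ and $XA$ cannot cancel on them.

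\paragraph{Parameters.}
Let $\delta\in(0,1)$ be the absolute constant of Lemma \ref{lem:pairs}, and put $\theta=\eta\delta^2/100$. Let $C_1\ge200$ be large enough in terms of $\theta$ for Lemma \ref{lem:typical} to hold. Set
\[
k=\lceil C_1\log d\rceil,\qquad \ell=\Big\lfloor\frac{\log n}{50\log d}\Big\rfloor .
\]
In the sparse range, $k=o(\ell)$ and $d^k=n^{o(1)}$.

\paragraph{Signatures.}
Let $Z_m(i)$ be the number of nonbacktracking walks of length $m$ starting at $i$, with $Z_0=1$. Define
\[
f_{-1}=0,\qquad f_0=1,\qquad f_m(i)=\frac{Z_m(i)-dZ_{m-1}(i)}{d^{m/2}}\quad(m\ge1),
\]
and let $f(i)=(f_0(i),\dots,f_{k+1}(i))$. Note that
\begin{equation}\label{eq:size}
Z_m(i)/d^m=1+\sum_{l=1}^mf_l(i)\,d^{-l/2}.
\end{equation}
We compare signatures through a bilinear form and a pseudometric,
\[
Q(x,y)=\frac1k\sum_{m=1}^k(x_my_m-x_{m-1}y_{m+1}),\qquad
\rho(i,j)^2=\frac1k\sum_{m=1}^k(z_{m+1}-z_{m-1})^2,
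\]
where $z=f(i)-f(j)$. A vertex $i$ is \emph{typical} if the ball of radius $10\ell$ around it induces a tree and
\begin{equation}\label{eq:typ}
Q(f(i),f(i))\le1+\theta,\qquad\max_{0\le m\le k+1}f_m(i)^2\le\theta k,\qquad\|f(i)\|_2^2\le2k .
\end{equation}
The coordinates $f_1(i),\dots,f_{k+1}(i)$ behave like independent standard Gaussians. This leads to the next lemma, proved in Appendix \ref{app:typical}.

\begin{lemma}\label{lem:typical}
If $C_1$ is large enough, then w.h.p.\ all but $n/d^{50}$ vertices are typical, and $|\sum_{i\text{ typical}}f_m(i)|\le n/d$ for $1\le m\le k$.
\end{lemma}

Call two ordered pairs $(i,j)$ and $(i',j')$ \emph{adjacent} if $i\sim i'$ and $j\sim j'$.

\begin{lemma}\label{lem:pairs}
There is an absolute constant $\delta\in(0,1)$ such that w.h.p.\ there is a set $U\subseteq[n]$, with $|U^c|\le n/d^3$, for which the following hold. Let
\[
\calC=\{(i,j)\in U^2:\ i\ne j,\ \rho(i,j)\le\delta\}.
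\]
\begin{enumerate}[label=(\alph*)]
\item The vertices of $U$ and all their neighbors are typical.
\item Each row and each column contains at most $n/d^5$ elements of $\calC$.
\item Every nonempty subset of $\calC$ contains a pair adjacent to at most four pairs of that subset.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{An anticoncentration bound.} Fix a set $P$ of at most $\log n$ vertices, and $s$ disjoint pairs $(i_t,j_t)$ in it. Explore the graph from $P$ as follows. Put $L_0(v)=\{v\}$ for $v\in P$. In round $m=1,\dots,k+1$, go through $v\in P$ in a fixed order, and let $L_m(v)$ be the set of neighbors of $L_{m-1}(v)$ that do not yet belong to any layer. The exploration is independent of the edges inside $P$.

Let $\tilde Z_m(v)=|L_m(v)|$, and define $\tilde f$ and $\tilde\rho$ from $\tilde Z$ by the formulas above. Let $\mathcal E$ be the event that
\[
\tfrac12d^m\le\tilde Z_m(v)\le2d^m\quad(v\in P,\ m\le k+1),\qquad\tilde\rho(i_t,j_t)\le3\delta\quad(t\le s).
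\]
We claim that, for a small enough absolute constant $\delta$,
\begin{equation}\label{eq:anti}
\prob(\mathcal E)\le e^{-ks}.
\end{equation}
Given the past, $\tilde Z_{m+1}(v)$ is binomial. It has one trial for each unassigned vertex, with success probability $1-(1-p)^{\tilde Z_m(v)}$. If the size bounds have held so far, only $n^{o(1)}$ vertices are assigned, and the variance is at least $d^{m+1}/16$. Any interval of length $10\delta d^{(m+1)/2}$ then has conditional probability at most $C_2\delta$, with $C_2$ absolute.

On $\mathcal E$, for each $t$, at least half of the $k$ differences defining $\tilde\rho(i_t,j_t)$ are at most $5\delta$ in absolute value. This condition on the $m$th difference confines the later revealed of $\tilde Z_{m+1}(i_t)$ and $\tilde Z_{m+1}(j_t)$ to such an interval, determined by the past. Distinct $(t,m)$ correspond to distinct steps of the exploration. A union bound over the sets of indices gives $\prob(\mathcal E)\le(2^k(C_2\delta)^{k/2})^s$, which proves \eqref{eq:anti}.

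\medskip\noindent\textbf{Comparison with the true signatures.} Call $P$ \emph{admissible} if its vertices are typical and form either one path, or two paths at distance greater than $2k+2$, where each path has at most $\ell$ vertices. The $(k+1)$-neighborhoods of the paths are then disjoint trees. Therefore
\[
\tilde Z_m(v)=Z_m(v)-\sum_{w\in P,\,w\sim v}N_m^{vw},
\]
where $N_m^{vw}$ counts nonbacktracking walks of length $m$ that begin with the edge $vw$, and $N_0^{vw}=0$. The sum has at most two terms.

Put $y_0^{vw}=0$ and $y_m^{vw}=(N^{vw}_m-dN^{vw}_{m-1})/d^{m/2}$. From $N_m^{vw}=Z_{m-1}(w)-N^{wv}_{m-1}$ we get
\[
y_m^{vw}=\big(f_{m-1}(w)-y^{wv}_{m-1}\big)/\sqrt d .
\]
By \eqref{eq:typ} and induction, $|y_m^{vw}|\le2\sqrt{k/d}$. Hence $|\tilde f_m(v)-f_m(v)|\le4\sqrt{k/d}=o(1)$, and \eqref{eq:size} applied to $\tilde Z$ gives the size bounds in $\mathcal E$.

Call two typical vertices \emph{near} if $\rho(i,j)\le2\delta$. We have shown that $\mathcal E$ holds whenever $P$ is admissible and all $s$ pairs are near.

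\medskip\noindent\textbf{Three first-moment bounds.} We apply \eqref{eq:anti} to three kinds of admissible sets.
\begin{enumerate}[label=(\Roman*)]
\item The expected number of near pairs at distance greater than $2k+2$ is at most $n^2e^{-k}$. By the degree bound, there are only $n^{1+o(1)}$ pairs at smaller distance.
\item The expected number of paths $i\sim v\sim j$ of typical vertices with $i,j$ near is at most $n^3p^2e^{-k}=nd^2e^{-k}$.
\item Consider two paths $i_1,\dots,i_\ell$ and $j_1,\dots,j_\ell$ at distance greater than $2k+2$, with $i_t,j_t$ near for every $t$. The expected number of such pairs of paths is at most
\[
n^{2\ell}p^{2\ell-2}e^{-k\ell}\le n^2d^{-198\ell}=o(1).
\]
So w.h.p.\ there are none.
\end{enumerate}
Let $U$ be the set of vertices that are typical, have only typical neighbors, are near to no vertex at distance two, and are near to at most $n/d^5$ vertices. Since $e^{-k}\le d^{-200}$, Lemma \ref{lem:typical}, (I), (II) and Markov's inequality give $|U^c|\le n/d^3$ w.h.p. Properties (a) and (b) hold by definition.

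\medskip\noindent\textbf{Proof of (c).} Two distinct pairs of $\calC$ adjacent to the same pair cannot share a coordinate. Indeed, if $(i',j')$ and $(i',j'')$ were such pairs, then $j'$ and $j''$ would be near and at distance two. The same applies to the second coordinate.

Suppose that every pair of a nonempty subset of $\calC$ is adjacent to at least five pairs of that subset. We construct in it a sequence $(i_t,j_t)$, $0\le t\le3\ell$, in which consecutive pairs are adjacent and all vertices are distinct. At step $t$, each of $i_t$ and $j_t$ has at most one neighbor on each of the two paths built so far, because typical vertices lie on no short cycle. By the previous paragraph, at most four adjacent pairs reuse a vertex. So the sequence can be extended.

Let $I$ be the set of indices $t$ such that $i_t$ is within distance $2k+2$ of the path $(j_u)_u$. If $t\in I$, then both paths and their $(2k+2)$-neighborhoods lie in the tree of radius $10\ell$ around $i_t$. Two disjoint paths in a tree are joined by a unique connecting path. Hence $I$ lies in an interval of length $4k+4<\ell$. Either the first $\ell$ indices or the last $\ell$ indices therefore avoid $I$, and they give a configuration excluded by (III).
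\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
We work on the events of Lemmas \ref{lem:typical} and \ref{lem:pairs}. Since $[\bA,X^T]=-R^T$, we may replace $X$ by $(X+X^T)/2$ and assume that $X$ is symmetric.

\medskip\noindent\textbf{A three-term recurrence.} In any graph,
\[
(AZ_0)(i)=Z_1(i),\qquad(AZ_1)(i)=Z_2(i)+d_i,\qquad(AZ_m)(i)=Z_{m+1}(i)+(d_i-1)Z_{m-1}(i)\quad(m\ge2).
\]
It follows that
\[
\frac{(Af_m)(i)}{\sqrt d}-f_{m+1}(i)=
\begin{cases}d_i/d,&m=1,\\ (d_i/d)\,(f_1(i)-d^{-1/2}),&m=2,\\ ((d_i-1)/d)\,f_{m-1}(i),&m\ge3.\end{cases}
\]
Let $h_0=\ones$. For $m\ge1$, let $h_m$ equal $f_m$ on typical vertices and $0$ elsewhere. We have $\bA h_0/\sqrt d=f_1$. For $1\le m\le k$, Lemma \ref{lem:typical} shows that the entries of $pJh_m$ are at most $1$ in absolute value. Typical vertices satisfy $|d_i-d|\le\sqrt{kd}$. With Lemma \ref{lem:pairs}(a), this gives
\begin{equation}\label{eq:rec}
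(\bA h_m)(i)/\sqrt d=f_{m+1}(i)+f_{m-1}(i)+O(k/\sqrt d)\qquad(i\in U,\ 0\le m\le k).
\end{equation}

\medskip\noindent\textbf{The certificate.} Define
\[
W=\sum_{m=1}^k\frac{k-m+1}{k}\,h_{m-1}h_m^T,\qquad\Phi=\frac1{\sqrt d}[\bA,W].
\]
By \eqref{eq:typ}, we can write $W_{ij}=\langle x_i,y_j\rangle$ with vectors of norm at most $\sqrt{2k}$. Together with \eqref{eq:crude}, this yields
\begin{equation}\label{eq:W}
|\langle\Phi,X\rangle|=\frac{|\langle W,R\rangle|}{\sqrt d}\le\frac{2k}{\sqrt d}\|R\|_G,\qquad\|\Phi\|_\infty\le16k\sqrt d .
\end{equation}
Fix $i,j\in U$, and put $a_m=f_m(i)f_m(j)-f_{m-1}(i)f_{m+1}(j)$, so that $a_0=1$. By \eqref{eq:rec}, the $(i,j)$ entry of $[\bA,h_{m-1}h_m^T]/\sqrt d$ equals, up to an error $O(k^{3/2}/\sqrt d)$,
\[
\big(f_m(i)+f_{m-2}(i)\big)f_m(j)-f_{m-1}(i)\big(f_{m+1}(j)+f_{m-1}(j)\big)=a_m-a_{m-1}.
\]
Summation by parts gives, uniformly over $i,j\in U$,
\begin{equation}\label{eq:Phi}
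\Phi_{ij}=\frac1k\sum_{m=1}^ka_m-a_0+o(1)=Q(f(i),f(j))-1+o(1).
\end{equation}
For $z=f(i)-f(j)$ we have $z_0=0$ and $z_{k+1}^2\le4\theta k$. Thus
\[
Q(z,z)=\frac{\rho(i,j)^2}2+\frac{z_1^2+z_k^2-z_0^2-z_{k+1}^2}{2k}\ge\frac{\rho(i,j)^2}{2}-2\theta .
\]
Now use the identity $Q(x,y)+Q(y,x)=Q(x,x)+Q(y,y)-Q(x-y,x-y)$, together with \eqref{eq:typ} and \eqref{eq:Phi}. For large $n$ we obtain
\[
-\tfrac12(\Phi_{ij}+\Phi_{ji})\ge\tfrac14\rho(i,j)^2-3\theta\qquad(i,j\in U).
\]
Multiply by $X_{ij}\ge0$ and sum. By symmetry of $X$ and \eqref{eq:W},
\begin{equation}\label{eq:far}
\frac14\sum_{i,j\in U}X_{ij}\rho(i,j)^2\le3\theta\|X\|_1+\frac{2k}{\sqrt d}\|R\|_G+16k\sqrt d\,\mu_X(U^c).
\end{equation}

Write $X=D+V+X'$, where $D$ is the diagonal of $X$ and $V$ is its restriction to $\calC$. Each nonzero entry of $X'$ has an index in $U^c$ or satisfies $\rho(i,j)>\delta$. Hence \eqref{eq:far} and Lemma \ref{lem:marg} give
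\begin{equation}\label{eq:rest}
\|X'\|_1\le\Big(\frac{12\theta}{\delta^2}+o(1)\Big)\|X\|_1+\frac{C\log d}{\sqrt d}\|R\|_G .
\end{equation}

\medskip\noindent\textbf{No cancellation on $\calC$.} By Lemma \ref{lem:pairs}(c), the adjacency graph on $\calC$ has an orientation with all out-degrees at most four. For nonnegative numbers, $\min(\sum_ux_u,\sum_vy_v)\le\sum_{u,v}\min(x_u,y_v)$. Therefore
\[
\sum_{a,b}\min\big((AV)_{ab},(VA)_{ab}\big)\le\sum_{a,b}\ \sum_{i\sim a}\ \sum_{j\sim b}\min(V_{ib},V_{aj})\le8\|V\|_1 .
\]
Here the middle sum counts each edge of the adjacency graph twice, and we charge each edge to its tail. Vertices of $U$ have degree at least $0.9d$. Since $|x-y|=x+y-2\min(x,y)$, we get
\[
\|[A,V]\|_1\ge(1.8d-16)\|V\|_1 .
\]

Let $\mathcal N$ be the set of positions $(a,b)$ in the support of $AV+VA$ with $A_{ab}=0$. A typical vertex has at most one common neighbor with any other vertex. So the positions with $A_{ab}=1$ carry at most $2\|V\|_1$ of the mass of $AV+VA$, and
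\[
\sum_{(a,b)\in\mathcal N}|[A,V]_{ab}|\ge(1.8d-18)\|V\|_1\ge d\|V\|_1 .
\]
The matrix $[A,D]$ vanishes on $\mathcal N$. Hence, on $\mathcal N$,
\[
[A,V]=R-[A,X']+p[J,X].
\]
By Lemma \ref{lem:pairs}(b), each row and column contains at most $6n/d^4$ positions of $\mathcal N$. So the last term has $\ell_1$ norm at most $12\|X\|_1/d^3$ on $\mathcal N$. Also, $\|[A,X']\|_1\le6d\|X'\|_1$. We conclude that
\[
\|V\|_1\le\frac1d\|R\|_1+6\|X'\|_1+o(1)\|X\|_1 .
\]
Finally, $\off(X)=\|V\|_1+\|X'\|_1$. The proposition follows from \eqref{eq:rest}, because $84\theta/\delta^2<\eta$.
\end{proof}

\subsection{Proof of the rigidity theorem}\label{sec:rigid}

In the dense range there is a certificate that works for all pairs.

\begin{lemma}\label{lem:dense}
Let $d$ be in the dense range, and let $T=(\bA+p\id)/\sqrt{d(1-p)}$. W.h.p.\ there is a matrix $W$ with $\|W\|_\infty\le\Lambda$ and $\|[T,W]-(J-\id)\|_\infty=o(1)$.
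\end{lemma}
\begin{proof}
Let $T=\sum_a\lambda_aP_a$ be the spectral decomposition, let $G(z)=(T-z\id)^{-1}$, and put $\zeta=(\log n)^{-4.2}$. Define
\[
K=\sum_{a,b}\frac{\zeta^2}{(\lambda_a-\lambda_b)^2+\zeta^2}P_aJP_b,\qquad
W=\sum_{a,b}\frac{\lambda_a-\lambda_b}{(\lambda_a-\lambda_b)^2+\zeta^2}P_aJP_b .
\]
Then $[T,W]=J-K$.

The matrix $T$ is the centered and normalized adjacency matrix of \cite{FMWX2}, and $d(1-p)$ exceeds every fixed power of $\log n$. The following results of that paper therefore hold w.h.p.
\begin{itemize}
\item The operator norm of $T$ is at most $2.5$ (Lemma 4.1 there).
\item $\|K-\id\|_\infty\le C(\log n)^{2.05}\sqrt\zeta+o(1)=o(1)$. This is Theorem 2.1 there, with $\sigma=0$, $a=4.2$ and $\kappa=2.05$, since $K/\zeta$ is the GRAMPA similarity matrix of $(T,T)$.
\item $\max_i|(G(z)\ones)_i|\le C(\log n)^{5.4}$ for all $z$ with $|\operatorname{Re}z|\le3$ and $|\operatorname{Im}z|\le1$ such that $|\operatorname{Im}z|\ge(\log n)^{-4.3}$ or $|\operatorname{Re}z|\ge2.6$. This is Theorem 4.5(b) there, with $a=4.3$ and $\varepsilon=0.1$.
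\end{itemize}
Integrating over the rectangle with corners $\pm3\pm\mathrm i\zeta/2$, Cauchy's formula gives
\[
W=\operatorname{Re}\Big(\frac1{2\pi\mathrm i}\oint G(z)\,J\,G(z+\mathrm i\zeta)\,dz\Big).
\]
The third estimate applies at both $z$ and $z+\mathrm i\zeta$. Hence $\|W\|_\infty\le C(\log n)^{10.8}\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Write $X=D+Y$ and $R=[\bA,X]$ as in Lemma \ref{lem:diag}. Since $\|X\|_1-n\bar D=\|Y\|_1$, that lemma gives
\[
\Big\|X-\frac{\|X\|_1}n\id\Big\|_1\le2\|Y\|_1+\dev(D)\le C\|Y\|_1+\frac Cd\|R\|_1 .
\]
It remains to show that
\begin{equation}\label{eq:Y}
\|Y\|_1\le\frac{C\Lambda}{\sqrt d}\|R\|_1 .
\end{equation}

In the sparse range, apply Proposition \ref{prop:core} to $Y$, with $\eta=1/2$. As $\off(Y)=\|Y\|_1$, we obtain from \eqref{eq:diag} that
\[
\|Y\|_1\le\frac{C\log d}{\sqrt d}\|[\bA,Y]\|_1\le\frac{C\log d}{\sqrt d}\big(\|R\|_1+\|Y\|_1\big).
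\]
This implies \eqref{eq:Y}, since $d\to\infty$.

In the dense range, Lemma \ref{lem:dense} gives
\[
(1-o(1))\|Y\|_1-o(1)\dev(D)\le\langle[T,W],X-\bar D\id\rangle=\langle W,[T,X]\rangle\le\frac{\sqrt2\Lambda}{\sqrt d}\|R\|_1 .
\]
Now \eqref{eq:Y} follows from the first bound of Lemma \ref{lem:diag}.
\end{proof}

\subsection{Proofs of the recovery guarantees}\label{sec:tight}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
By homogeneity, we may take $X\ge0$ with $\|X\|_1=n$ and compare it with $\id$. Put $M=X-\id$ and $R=[\bA,X]=[\bA,M]$. Theorem \ref{thm:rigid} gives $\|R\|_1\ge\kappa\|M\|_1$, where $\kappa$ is a constant multiple of $\sqrt d/\Lambda$.

Let $\nu_i=\sum_j(|M_{ij}|+|M_{ji}|)$, so that $\sum_i\nu_i=2\|M\|_1$. We have $\bA X-X\bB=E+R+ME$, and therefore
\[
F(X)\ge\|E\|_1+\|R\|_1-2\sum_{(i,j):\,E_{ij}\ne0}|R_{ij}|-\|ME\|_1 .
\]
Since $\|\bA\|_\infty\le1$, we have $|R_{ij}|\le\sum_l(|M_{lj}|+|M_{il}|)$. So the sum above is at most $\sum_i\Delta_i\nu_i$, and the same bound holds for $\|ME\|_1$. As $F(\id)=\|E\|_1$,
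\[
F(X)-F(\id)\ge\|R\|_1-3\sum_i\Delta_i\nu_i .
\]
Let $S=\{i:\Delta_i>\kappa/24\}$. The vertices outside $S$ contribute at most $\kappa\|M\|_1/4\le\|R\|_1/4$ to the last term. Hence
\begin{equation}\label{eq:gap}
F(X)-F(\id)\ge\frac34\|R\|_1-3\sum_{i\in S}\Delta_i\nu_i .
\end{equation}
So far we have used only properties of $A$. Under the hypothesis of (ii), with $c$ small, $S$ is empty. This proves (ii).

For (i), each $\Delta_i$ is binomial. With $c$ small, its mean is at most $2\sigma^2d\le\min(\kappa/144,\sqrt d)$. The bound $\prob(\Delta_i\ge t)\le(e\,\expec\Delta_i/t)^t$ gives $\prob(i\in S)\le2^{-\kappa/24}$. In the dense range $\kappa/\log n\to\infty$, so $S$ is empty w.h.p.

In the sparse range, Markov's inequality gives $|S|\le n/d^3$ w.h.p. The same tail bound gives $\prob(\Delta_i\ge10d/\log d)\le e^{-3d}$, so $\max_i\Delta_i\le10d/\log d$ w.h.p. Write $X=D+Y$ as before. By Lemma \ref{lem:marg} applied to $Y$, together with \eqref{eq:diag} and \eqref{eq:Y},
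\[
\sum_{i\in S}\nu_i\le\mu_Y(S)+2\dev(D)+\frac{2|S|}{n}\|Y\|_1\le\frac Cd\|R\|_1 .
\]
The last term of \eqref{eq:gap} is thus $O(\|R\|_1/\log d)$. In both ranges we obtain $F(X)-F(\id)\ge\|R\|_1/2\ge\kappa\|M\|_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
The $(i,j)$ entry of $\bA J-J\bB$ is $d_i-d'_j$, where $d'_j$ is the degree of $j$ in $B$. Lemma \ref{lem:basic}(b) gives $F(J/n^2)\le(2+o(1))\sqrt d$. On the other hand, w.h.p.\ $F(\id/n)=\|E\|_1/n\ge(1-o(1))\sigma^2d$. This proves the first claim.

Now let $\sigma^2\sqrt d\to\infty$, and put $\Gamma=\bA E-E\bB$. Every solution $\widehat X$ satisfies
\[
\langle\Gamma,\widehat X\rangle=\langle E,\bA\widehat X-\widehat X\bB\rangle\le F(\widehat X)\le3\sqrt d=o(\sigma^2d).
\]
We have $\Gamma_{ii}=\Delta_i$, and we claim that $\max_{i\ne j}|\Gamma_{ij}|=o(\sigma^2d)$ w.h.p.

If $d\le n^{1/3}$, this maximum is $O(1)$ by Lemma \ref{lem:basic}(a) and (c). Otherwise $\sigma^2d\ge n^{1/6}$. The terms $\bA_{il}E_{lj}-E_{il}\bB_{lj}$ with $l\notin\{i,j\}$ are independent and centered. They are bounded by $2$ and have variance at most $8\sigma^2p$. Bernstein's inequality bounds the maximum by $C(\sigma\sqrt{d\log n}+\log n)=o(\sigma^2d)$, as claimed.

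It follows that $\sum_i\Delta_i\widehat X_{ii}=o(\sigma^2d)$. Let $S=\{i:\Delta_i<\sigma^2d/2\}$. Then $\sum_{i\notin S}\widehat X_{ii}=o(1)$. Chernoff's bound gives $\prob(i\in S)\le e^{-c\sqrt d}$, so $|S|\le n/d^3$ w.h.p. By Lemma \ref{lem:marg}, $\sum_{i\in S}\widehat X_{ii}=O(d^{-1/2})$. Hence $\Tr\widehat X=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:md}]
The matrix $\bA S^{(t)}-S^{(t)}\bB$ in \eqref{eq:emd} is a subgradient of $F$, with entries bounded by $L=8d$. The standard bound for entropic mirror descent \cite{BT} gives
\[
F(X_{\rm best})-\min_{\simp}F\le\frac{\log(n^2)}{\gamma N}+\frac{\gamma L^2}{2}=16d\sqrt{\frac{\log n}{N}} .
\]
Combine this with \eqref{eq:sharp} and Lemma \ref{lem:greedy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Left multiplication by a doubly stochastic matrix increases neither $\|\cdot\|_1$ nor $\|\cdot\|_G$. Since $[\bA,\widehat X]=(A\widehat X-\widehat XB)-\widehat XE$, optimality gives $\|[\bA,\widehat X]\|_\star\le2\|E\|_\star$.

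W.h.p.\ $\|E\|_1\le Cn(\sigma^2d+1)$. Bernstein's inequality and a union bound show that w.h.p.\ $x^TEy\le Cn(\sigma\sqrt d+1)$ for all sign vectors $x,y$. As in \cite{GV}, Grothendieck's inequality extends this bound to $\|E\|_G$. Hence $\|E\|_\star=o(n)$.

Proposition \ref{prop:core} now gives $\off(\widehat X)\le(\eta+o(1))n$ for every fixed $\eta$. Finally, $\|\widehat X-\id\|_1=2\off(\widehat X)$.
\end{proof}

\section{Concluding remarks}

With the $\ell_1$ objective, nonnegativity and a single normalization are enough to make a relaxation of Graph Matching tight. This holds at every density above the connectivity threshold, up to a noise level that depends on the degree. Several questions remain open.
\begin{itemize}
\item We expect that the factor $\Lambda$ can be removed. In the sparse range it comes from the length of the signatures, which must make near pairs polynomially rare in $d$.
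\item Theorem \ref{thm:main}(iii) concerns the minimizer itself. Its rounding may still be correct for $\sigma^2\gg d^{-1/2}$.
\item We do not explain the success of the rounded Frobenius relaxation at large noise observed in \cite{AT}. That seems to require entrywise control of a minimizer that is far from the ground truth.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(a) Let $h(\beta)=1-\beta+\beta\log\beta$, and choose $\beta\in(0,1)$ with $(1+\varepsilon)h(\beta)>1$. The number of edges leaving a set of size $s$ is binomial with mean $m_s=sd(1-s/n)$. It is below $\beta m_s$ with probability at most $e^{-h(\beta)m_s}$.

For $s\le n/\log n$, use $\binom ns\le n^s$ and $m_s\ge(1-o(1))sd$. For $n/\log n<s\le n/2$, use $\binom ns\le(e\log n)^s$ and $m_s\ge sd/2$. In both cases the union bound sums to $o(1)$, so we can take $c_0=\beta/2$. The case $s=1$ bounds the degrees from below. Also, $\prob(d_i>3d)\le e^{-h(3)d}=o(1/n)$.

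(b) Chernoff's bound gives $\prob(d_i>d+\sqrt d\log d)\le e^{-(\log d)^2/3}=o(d^{-3})$, and Markov's inequality gives the first claim. The sum $\sum_i|d_i-d|$ has mean at most $n\sqrt d$. By the Efron--Stein inequality its variance is at most $2nd$, which gives the second claim.

(c) The union is an Erd\H{o}s--R\'enyi graph of density at most $2p$. The expected number of pairs with seven common neighbors is at most $n^2(4d^2/n)^7=o(1)$. \qed

\section{Proof of Lemma \ref{lem:typical}}\label{app:typical}

\paragraph{Reduction to a branching process.}
If the ball of radius $10\ell$ around a given vertex contains a cycle, then it contains a cycle joined to that vertex by a possibly empty path, with at most $20\ell+1$ edges in total. This has probability at most $(20\ell+1)^2d^{20\ell+1}/n\le n^{-1/2}$.

Now explore the balls of radius $k+1$ around two given vertices, one vertex at a time. Suppose that fewer than $n^{0.1}$ vertices have been seen. Then the number of new neighbors found in one step is within total variation distance $O(dn^{-0.9})$ of a Poisson$(d)$ variable. The step finds a new edge to a seen vertex with probability at most $dn^{-0.9}$.

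A Poisson$(d)$ Galton--Watson tree of depth $k+1$ has expected size $n^{o(1)}$. So we obtain a coupling with the following property, outside an event of probability at most $n^{-1/20}$. Both balls of radius $10\ell$ are trees, and the two sequences $(Z_m)_{m\le k+1}$ are the generation sizes of two independent Galton--Watson trees.

\paragraph{Gaussian approximation.}
In the branching process, $Z_m$ is conditionally Poisson with mean $dZ_{m-1}$. We use the quantile coupling inequality \cite{KMT,MZ}: for $\lambda\ge1$, the monotone coupling of a Poisson$(\lambda)$ variable $\Pi$ with a standard Gaussian $x$ satisfies
\[
|\Pi-\lambda-\sqrt\lambda\,x|\le C(1+x^2)\qquad\text{whenever }|x|\le c\sqrt\lambda,
\]
with absolute constants. Generate $Z_1,\dots,Z_{k+1}$ in this way from independent standard Gaussians $x_1,\dots,x_{k+1}$, and put $x_0=1$.

We have $\expec Q(x,x)=1$. By the Hanson--Wright inequality and the Gaussian tail bound,
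\[
Q(x,x)\le1+\theta/2,\qquad\max_mx_m^2\le\theta k/2,\qquad\|x\|_2^2\le3k/2,
\]
except with probability $Cke^{-c\theta^2k}$, again with absolute constants. This is at most $d^{-100}$ if $C_1$ is large enough.

On this event, induction on $m$ and \eqref{eq:size} give
\[
Z_{m-1}=d^{m-1}\big(1+O(\sqrt{k/d})\big),\qquad f_m=x_m+O(k/\sqrt d),
\]
uniformly in $m\le k+1$. Hence \eqref{eq:typ} holds. Since $d=n^{o(1)}$, a given vertex of the graph is not typical with probability at most $2d^{-100}$. Markov's inequality gives the first claim.

\paragraph{The sums.}
Let $h_m$ equal $f_m$ on typical vertices and $0$ elsewhere. In the branching process, define $h_m$ using \eqref{eq:typ}. There $\expec f_m=0$ and $\expec f_m^2=1$ for $m\ge1$, so the Cauchy--Schwarz inequality gives $|\expec h_m|\le d^{-50}$. Since $h_m^2\le k$, the coupling for two vertices yields
\[
\expec\Big(\frac1n\sum_ih_m(i)\Big)^2\le\frac kn+d^{-100}+2kn^{-1/20}\le2d^{-100}.
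\]
The second claim follows from Markov's inequality and a union bound over $m\le k$. \qed

\begin{thebibliography}{99}\small

\bibitem{AD} H.~A. Almohamad and S.~O. Duffuaa. A linear programming approach for the weighted graph matching problem. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 15, 1993.

\bibitem{ABLS} N.~Alon, I.~Benjamini, E.~Lubetzky and S.~Sodin. Non-backtracking random walks mix faster. \emph{Commun. Contemp. Math.}, 9, 2007.

\bibitem{AT} E.~Araya and H.~Tyagi. Graph Matching via convex relaxation to the simplex. arXiv:2310.20609, 2023.

\bibitem{BT} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Oper. Res. Lett.}, 31, 2003.

\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton Conference}, 2008.

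\bibitem{Bol} B.~Bollob\'as. Distinguishing vertices of random graphs. \emph{Ann. Discrete Math.}, 13, 1982.

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{CK} D.~Cullina and N.~Kiyavash. Exact alignment recovery for correlated Erd\H{o}s--R\'enyi graphs. arXiv:1711.06783, 2017.

\bibitem{FMWX1} Z.~Fan, C.~Mao, Y.~Wu and J.~Xu. Spectral graph matching and regularized quadratic relaxations I: algorithm and Gaussian analysis. \emph{Found. Comput. Math.}, 23, 2023.

\bibitem{FMWX2} Z.~Fan, C.~Mao, Y.~Wu and J.~Xu. Spectral graph matching and regularized quadratic relaxations II: Erd\H{o}s--R\'enyi graphs and universality. \emph{Found. Comput. Math.}, 23, 2023. Numbering follows arXiv:1907.08883.

\bibitem{FN} N.~Fraiman and M.~Nisenzon. Exact recovery for seeded graph matching. arXiv:2602.06832, 2026.

\bibitem{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165, 2016.

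\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32, 1975.

\bibitem{Lyz} V.~Lyzinski, D.~Fishkind, M.~Fiori, J.~Vogelstein, C.~Priebe and G.~Sapiro. Graph matching: relax at your own risk. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 38, 2016.

\bibitem{MRT} C.~Mao, M.~Rudelson and K.~Tikhomirov. Exact matching of random graphs with constant correlation. \emph{Probab. Theory Related Fields}, 186, 2023.

\bibitem{MWXY} C.~Mao, Y.~Wu, J.~Xu and S.~H. Yu. Random graph matching at Otter's threshold via counting chandeliers. \emph{STOC}, 2023.

\bibitem{MZ} D.~Mason and H.~Zhou. Quantile coupling inequalities and their applications. \emph{Probab. Surv.}, 9, 2012.

\bibitem{MVVW} L.~Massouli\'e, S.~M. Varma, L.~Vassaux and I.~Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.

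\bibitem{RSU} M.~Ramana, E.~Scheinerman and D.~Ullman. Fractional isomorphism of graphs. \emph{Discrete Math.}, 132, 1994.

\bibitem{Tin} G.~Tinhofer. Graph isomorphism and theorems of Birkhoff type. \emph{Computing}, 36, 1986.

\bibitem{VWM} S.~M. Varma, I.~Waldspurger and L.~Massouli\'e. Graph alignment via Birkhoff relaxation. arXiv:2503.05323, 2025.

\bibitem{WXY} Y.~Wu, J.~Xu and S.~H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory}, 68, 2022.

\end{thebibliography}
\end{document}
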